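# Learning Pareto Frontiers by Weighted Risk Minimization: Doubly Logarithmic Dependence on the Accuracy in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many weighted risk minimization problems must be solved to learn the trade-off among $d$ losses with values in $[2^{-m},2^m]$. The goal is a set of models that contains a near-optimal one for every weighting of the losses. Let $k$ be the size of the smallest such set with relative error $\epsilon$. For every fixed $d$, we give an algorithm that attains error $4\epsilon$ with
$$k^{\lfloor d/2\rfloor}\cdot\mathrm{poly}\big(\log k,\ \log m,\ \log\log(1/\epsilon)\big)$$
oracle calls in expectation. For three losses, this is nearly linear in $k$. We prove that the exponent of $k$ is optimal and that $\Omega(\log\log(1/\epsilon))$ calls are necessary. For $d\ge4$, some relaxation of the error is also necessary: attaining error exactly $\epsilon$ can take $\Omega(\sqrt{\log(1/\epsilon)})$ calls even when $k=1$.

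## 1 Introduction

A learned model is often judged by several losses at once. Examples are error rates on different classes or groups, a data-fit term together with several penalties, and the costs in multi-objective reinforcement learning. When their relative importance is unknown at training time, one wants a collection of models with a near-optimal member for every weighting. Such a collection is known as an approximate convex Pareto set, a convex coverage set, or an approximate regularization path. It is built by choosing weights, minimizing the weighted loss, and repeating. Each repetition is a full training run, so the number of runs is the natural cost.

We first recall what is known about this cost. A grid of weights needs a number of runs polynomial in $m$ and $1/\epsilon$, however simple the frontier is. Daskalakis, Diakonikolas and Yannakakis [5] proposed comparing the cost with the size $k$ of the smallest valid collection for the instance at hand. Write $L\asymp m+\log(1/\epsilon)$. For two losses, they showed that the classical Chord algorithm has competitive ratio $\Theta(L/\log L)$ and that every algorithm has ratio $\Omega(\log L)$. To the best of our knowledge, the corresponding question for three or more losses has remained open.

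The difficulty is that the frontier is only close to a polytope with $k$ vertices. A training run can return a model that is optimal for the chosen weights but useful on a tiny part of the region served by the corresponding vertex. With three or more losses, these regions can be long and thin in unknown directions, and specifying one direction can take about $L$ bits.

Our main contribution is an algorithm that attains error $4\epsilon$ with $O_d(k^{\lfloor d/2\rfloor}\log^{d+4}(kL))$ expected calls. Its first stage uses nested bisections to recover points of an optimal collection one at a time. The bisections search only over orders of magnitude, and the oracle supplies the remaining digits. Once the error is within a quasi-polynomial factor of $\epsilon$, a second stage finishes by random sampling.

As a secondary contribution, we prove lower bounds. They show that neither the power of $k$ nor a dependence on $\log L$ can be avoided. They also show that for $d\ge4$, insisting on error exactly $\epsilon$ makes the dependence on $L$ polynomial.

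**Related work.** Approximate Pareto sets were studied in [15], and their convex version in [6]. Adaptive algorithms for many objectives appear in [9, 13]. Their worst-case guarantees are polynomial in the encoding length and in $1/\epsilon$. Exact probing [7] has cost governed by the faces of the true frontier, which can be infinite in number when $k=1$. We recall that an optimal algorithm for two objectives was announced in an unpublished manuscript of Diakonikolas and Yannakakis. We have not seen it, and we claim novelty for the upper bound only when $d\ge3$.

Several ingredients are borrowed. Bisection driven by a linear minimization oracle is used in [12, 16] to optimize a single nonlinear metric. Querying the vertices of the current approximation comes from [7]. Resolving a constant fraction of a set from a small sample follows [3, 10], and the counting argument in Lemma 5 is that of sample compression [11]. Theorem 1 adapts ideas of [5, 7], and Theorem 2 uses nested intervals as in [14].

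Section 2 defines the problem, and Section 3 states the lower bounds. Section 4 presents the algorithm and its guarantee. Section 5 contains the proofs, and Section 6 concludes.

## 2 Convex Pareto sets

Let $A\subseteq[2^{-m},2^m]^d$ be the nonempty compact set of loss vectors of the available models, with $d\ge2$. It need not be convex. A *weight* is a nonzero vector $w\ge0$. For $S\subseteq A$, put
$$h_S(w)=\min_{s\in S}\langle w,s\rangle,\qquad h=h_A .$$
These functions are concave, nondecreasing and positively homogeneous.

A *call* at $w$ returns some $a\in A$ with $\langle w,a\rangle=h(w)$. An algorithm knows $d,m,\epsilon$, makes calls adaptively, and outputs a set of returned points. We count only calls.

**Definition 1.** A set $S\subseteq A$ is an *$\epsilon$-convex Pareto set*, or *$\epsilon$-cover*, if $h_S(w)\le(1+\epsilon)h(w)$ for every weight $w$. The smallest size of an $\epsilon$-cover is denoted $\mathrm{OPT}_\epsilon$.

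By separation, $S$ is an $\epsilon$-cover exactly when, for each $a\in A$, some mixture of points of $S$ is coordinatewise at most $(1+\epsilon)a$.

Logarithms are to base 2, and $L=2+m+\log(1/\epsilon)$. Implicit constants may depend on $d$. We use the following standard facts.

- **(F1)** A polyhedron in $\mathbb R^d$ defined by $n$ inequalities has $O(n^{\lfloor d/2\rfloor})$ vertices. A cyclic polytope with $n$ vertices has $\Omega(n^{\lfloor d/2\rfloor})$ facets. Any $n$ affine functions realize $O(n^d)$ sign patterns [17].
- **(F2)** For fixed $\alpha>0$, every finite $Z\subset\mathbb R^d$ has an *$\alpha$-net* of size $O(1)$. This is a subset meeting every open halfspace that contains more than $\alpha|Z|$ points of $Z$ [8].
- **(F3)** Halfspaces cut off $O(M^{\lfloor d/2\rfloor}s^{\lceil d/2\rceil})$ subsets of size at most $s$ from $M$ points in $\mathbb R^d$ [4]. Degenerate configurations are included, by perturbation.
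- **(F4)** Every compact $Z\subset\mathbb R^d$ has a *spanner*: points $z_1,\dots,z_r\in Z$, with $r\le d$, such that $Z\subseteq\{\sum_ic_iz_i:|c_i|\le1\}$ [1].

## 3 Lower bounds

In this section $m=1$. Algorithms may be randomized and must succeed with probability at least $2/3$ on every instance. The bounds are on the expected number of calls.

### 3.1 Lower bounds with relaxed error

**Theorem 1.** Fix $d\ge2$ and $C\ge1$. There is $c>0$ such that every algorithm that outputs a $C\epsilon$-cover needs

1. $\Omega(k^{\lfloor d/2\rfloor})$ calls on some instance with $\mathrm{OPT}_\epsilon\le k+1$, for all large $k$ and all $\epsilon\le k^{-c}$;
2. $\Omega(\log\log(1/\epsilon))$ calls on some instance with $\mathrm{OPT}_\epsilon\le2$, for all small $\epsilon$.

*Proof.* See Section 5.1.

### 3.2 A lower bound with exact error

**Theorem 2.** For $d\ge4$ and all small $\epsilon$, every algorithm that outputs an $\epsilon$-cover needs $\Omega(\sqrt{\log(1/\epsilon)})$ calls on some instance with $\mathrm{OPT}_\epsilon=1$. In this instance, the one-point cover is the unique answer to a suitable call.

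*Proof.* See Section 5.2.

**Remark 1 (Comparison with known bounds).** For constant $m$, the lower bound of [5] on the competitive ratio is $\Omega(\log\log(1/\epsilon))$. With four or more losses, Theorem 2 raises it exponentially in the same model.

## 4 Learning the frontier

Rescale so that $A\subseteq[1,R]^d$ with $R=4^m$, and assume $\epsilon\le1/30$. The procedures take a guess $k$ for $\mathrm{OPT}_\epsilon$, and we write $\lambda=\log(kL)$. When $k\ge\mathrm{OPT}_\epsilon$, the analysis fixes an unknown $\epsilon$-cover $P$ with $|P|\le k$.

For a nonempty finite $S\subseteq A$, define
$$U(S)=\{w\in[0,2]^d: h_S(w)\ge1\},\qquad \gamma_S(a)=\max_{w\in U(S)}\big(1-\langle w,a\rangle\big).$$
We call $\gamma_S(a)$ the *gap* of $a$. It is at most 1, is attained at a vertex of $U(S)$, and does not increase as $S$ grows. It can be computed without calls.

### 4.1 Bisection for pinning a weighted loss

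Call an affine function $\psi$ *admissible* if its linear part $w_\psi$ is a weight. One call minimizes such a function over $A$. Write $\min\psi$ for this minimum, and let
$$\mathrm{cap}(\psi,\delta)=\{a\in A:\psi(a)\le\min\psi+\delta\}.$$
The next lemma shrinks a cap until a second function is almost constant on it. Put $\xi=1/(3d)$.

**Lemma 1.** Let $\psi,r$ be admissible, with $r(A)\subseteq[\epsilon,3dR]$, and let $\delta>0$. With $O(\log L)$ calls, one can find $\tau,\ell>0$ and $\delta'=\Omega(\delta/L^2)$ such that $\psi'=\psi+\tau r$ satisfies $\min\psi'+\delta'\le\min\psi+\delta$ and
$$\mathrm{cap}(\psi',\delta')\subseteq\mathrm{cap}(\psi,\delta)\cap\{a:\ell\le r(a)\le(1+\xi)\ell\}.$$

*Proof.* See Section 5.3.

### 4.2 Extracting a point of the optimal cover

Algorithm 1 starts from a vertex of $U(S)$ at which $S$ is inaccurate. It pins the weighted loss at every vertex of $U(S)$, although it applies Lemma 1 to only logarithmically many of them. It then makes one random call.

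> **Algorithm 1: Extract$(S,v_0)$**
>
> 1. Call at $v_0$. Set $\theta=1-h(v_0)$, $E=\min\{1,\theta\sqrt{\theta/\epsilon}\}$ and $\rho(v,a)=\langle v,a\rangle-1+2E$. If a call in step 3 or 4 returns $a$ with $\gamma_S(a)>E$, restart with $v_0$ a vertex attaining that gap.
> 2. Set $\psi=\rho(v_0,\cdot)$, $\delta=\theta/2$ and $B=[1,R]^d$. A vertex $v$ of $U(S)$ is *pinned* if $0<\max_B\rho(v,\cdot)\le2\min_B\rho(v,\cdot)$.
> 3. Perform the following round, and repeat it until all vertices are pinned.
>    - Choose a $1/(4d)$-net of the unpinned vertices.
>    - For each $v$ in the net, call at $v$ and apply Lemma 1 with $r=\rho(v,\cdot)$. Replace $(\psi,\delta)$ by $(\psi',\delta')$, and intersect $B$ with $\{\ell\le r\le(1+\xi)\ell\}$.
>    - Obtain a minimizer $a_0$ of $\psi$.
> 4. Choose a spanner $u_i=v_i/\rho(v_i,a_0)$ of $\{v/\rho(v,a_0):v\text{ a vertex of }U(S)\}$. Call at each $v_i$.
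> 5. Let $\beta=\delta/(4d)$, and draw independent $\zeta_i$ uniformly from $[\beta,2\beta]$. Return the answer $a$ at $w'=w_\psi+\sum_i\zeta_iu_i$.

**Lemma 2.** Let $|S|\le n$, with $n\ge2$. There is a number $\Gamma\ge2$, determined by $d,k,n,L$, with $\log\Gamma=O(\log k+\log n\log L)$ and the following property. If $1-h(v_0)\ge\Gamma^4\epsilon$, then Extract makes $O(\log n\log^2L)$ calls. If also $k\ge\mathrm{OPT}_\epsilon$, then with probability at least $1/2$ some $p\in P$ satisfies
$$\gamma_S(p)\ge2\epsilon\qquad\text{and}\qquad\frac{\gamma_{S\cup\{a\}}(p)}{\epsilon}\le\Big(\frac{\gamma_S(p)}{\epsilon}\Big)^{4/5}.\tag{1}$$

*Proof.* See Section 5.4.

### 4.3 The coarse stage

Testing all vertices after every extraction would be too costly. We therefore inflate later points slightly more than earlier ones, so that an accepted vertex is never cut off.

Let $n=\lceil C_0k\log L\rceil$ for a large constant $C_0$, and let $\theta_0=\Gamma^4\epsilon$.

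> **Algorithm 2: Coarse**
>
> 1. Let $S=\{s_1\}$, where $s_1$ is the answer to any call. If $\theta_0\ge1$, go to step 4. Otherwise put $\chi=1/(1-\theta_0)$.
> 2. With $S=\{s_1,\dots,s_i\}$, let $Q_i=\{w\ge0:\chi^l\langle w,s_l\rangle\ge1\text{ for all }l\le i\}$. If every vertex of $Q_i$ has been accepted, go to step 4.
> 3. Call at an unaccepted vertex $v$, obtaining $a$. Accept $v$ if $\chi^{i+1}h(v)\ge1$. Otherwise, give up if $i=n$; if $i<n$, append Extract$(S,v_0)$ to $S$, where $v_0$ is a vertex attaining $\gamma_S(a)$. Go to step 2.
> 4. Return $S_0=S$ and $E_0=\min\{1,(n+1)\theta_0\}$.

**Lemma 3.** Coarse makes $O(k^{\lfloor d/2\rfloor}\lambda^{d+4})$ calls. Whenever it returns, $\gamma_{S_0}(a)\le E_0$ for all $a\in A$, and $0\le\log(E_0/\epsilon)=O(\lambda^2)$. If $k\ge\mathrm{OPT}_\epsilon$, it gives up with probability $O(1/C_0)$.

*Proof.* See Section 5.5.

### 4.4 The fine stage

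Put $\eta=\epsilon/14$, $U=U(S_0)$ and $V=\{p\in[1,R]^d:\gamma_{S_0}(p)\le E_0\}$. Then $A\subseteq V$, and the remaining problem has a small discretization.

**Lemma 4.** Without calls, one can construct finite sets $X\subset U$ and $Y\subset V$, with $\log(|X||Y|)=O(\lambda^2)$, and maps $w\mapsto\bar w\in X$ and $p\mapsto\bar p\in Y$, with the following property. For $w\in U$ and $p\in V$, replacing $w$ by $\bar w$, or $p$ by $\bar p$, or both, changes $\min\{1,\langle w,p\rangle\}$ by at most $\eta$.

*Proof.* See Section 5.6.

From now on, $S$ consists of $S_0$ and all later answers. A weight $x$ is *served* if $h_S(x)\le(1+\epsilon+\eta)h(x)$. Write $\hat x=x/h(x)$, and let $s=\lceil C_1\log(2k)\rceil$ for a large constant $C_1$. The next procedure takes a distribution $\mu$ on $X$.

> **Algorithm 3: Serve$(\mu)$**
>
> For $l=0,\dots,\lceil\log(8k)\rceil-1$:
>
> 1. Draw $s2^l$ independent weights from $\mu$ and call at each. Let $Z$ be the multiset of the points $\hat x$, over those draws $x$ that were unserved at the start of this level.
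> 2. For every subset of $Z$ of size at most $2s$ cut off by a halfspace, choose a spanner $z_1,\dots,z_r$. Call at every weight of the form $\sum_ic_iz_i$ with $c_i\in[-1,1]\cap\frac1{14d}\mathbb Z$.

**Lemma 5.** Serve makes $O(k^{\lfloor d/2\rfloor}\log^d(2k))$ calls. If $k\ge\mathrm{OPT}_\epsilon$, then with probability at least $3/4$ the unserved weights afterwards have $\mu$-mass at most $1/8$.

*Proof.* See Section 5.7.

It remains to choose the distributions and to certify the result. We use the following terms.

- A weight $x\in X$ is *live* if $h_S(x)\ge1-\eta$.
- A weight $u\in X$ *hits* $y\in Y$ if $\langle u,y\rangle<1-\epsilon-3\eta$.
- A point $y\in Y$ is *excluded* once a call has been made at some $u\in X$ that hits $y$ and has $h(u)\ge1-\epsilon-2\eta$.
- A pair $(x,y)\in X\times Y$ is *open* if $x$ is live, $y$ is not excluded, and $\langle x,y\rangle<1-3\epsilon-6\eta$.

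An open pair represents an improvement on $S$ that has not been ruled out. A closed pair never reopens. Let $N=O(k^{\lfloor d/2\rfloor})$ be an integer vertex bound from (F1) for $k+d$ inequalities.

> **Algorithm 4: Fine**
>
> While there are open pairs, perform the following epoch.
>
> 1. Let $\Phi$ be the number of open pairs. Run Serve on the law of the first coordinate of a uniformly random open pair.
> 2. Call $u\in X$ *heavy* if it is live and hits the second coordinate of at least $\Phi/(4N)$ currently open pairs. While there are heavy weights:
>    - Run Serve on the uniform distribution over them.
>    - Then, $16N$ times or until none remains, call at a uniformly random currently heavy weight.
>
> Return $S$.

**Lemma 6.** Whenever Fine returns, $S$ is a $4\epsilon$-cover. If $k\ge\mathrm{OPT}_\epsilon$, Fine makes $O(k^{\lfloor d/2\rfloor}\lambda^{d+4})$ calls in expectation.

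*Proof.* See Section 5.8.

### 4.5 Algorithm analysis

The full algorithm tries $k=1,2,4,\dots$. For each guess it runs Coarse and then Fine. It abandons the guess if Coarse gives up or if a budget of $C_2k^{\lfloor d/2\rfloor}\log^{d+4}(kL)$ calls is exhausted.

**Theorem 3.** Fix $d\ge2$, and let $0<\epsilon\le1/30$. For suitable constants $C_0,C_1,C_2$, the algorithm returns a $4\epsilon$-cover with probability one. Its expected number of calls is
$$O\Big(\mathrm{OPT}_\epsilon^{\lfloor d/2\rfloor}\,\log^{d+4}\big(\mathrm{OPT}_\epsilon\cdot L\big)\Big).$$

*Proof.* See Section 5.9.

For three losses, the cost is within a factor $O(\log^7(\mathrm{OPT}_\epsilon L))$ of the number of models in the smallest $\epsilon$-cover. The theorem also applies to additive error, which is the usual criterion for error rates.

**Corollary 1.** Let the losses lie in $[0,1]$, and let weights sum to one. Suppose some $k$ models contain, for every weight, one that is optimal up to additive error $\epsilon\le1/30$. Then $O(k^{\lfloor d/2\rfloor}\log^{d+4}(k\log(1/\epsilon)))$ expected calls suffice to find a set with additive error $8\epsilon$.

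*Proof.* See Section 5.9.

## 5 Proofs

For the lower bounds, it suffices to give a random instance on which every deterministic algorithm with few calls succeeds with probability below $1/2$. Markov's inequality and Yao's principle [2] then give the stated bounds. We write $|w|=\sum_iw_i$.

### 5.1 Proof of Theorem 1

*Part 1.* Take the cyclic polytope with vertices $(j,j^2,\dots,j^d)$, $j=1,\dots,k$. After reflecting coordinates, at least a $2^{-d}$ fraction of its facets have nonnegative inner normals. Call this family $\mathcal F$. Divide by $2k^d$ and translate by $\frac32\mathbf1$, obtaining a vertex set $A_0\subset[1,2]^d$.

The midpoint of the barycenters $c_F,c_G$ of two distinct facets is interior to the polytope. These midpoints and the facet inequalities are rational with $O(\log k)$ bits. Hence there is $t=k^{-O(1)}\le1/2$ such that, with $q_F=c_F-t\mathbf1$, the midpoint of $q_F$ and $q_G$ is still interior for all $F\ne G$. So each weight satisfies $\langle w,q_F\rangle\le h_{A_0}(w)$ for at most one $F$.

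Let $A=A_0\cup\{q_F\}$, with $F$ uniform in $\mathcal F$ and ties broken in a fixed order. A deterministic algorithm with $q$ calls sees $q_F$ with probability at most $q/|\mathcal F|$. At the normal $w$ of $F$ with $|w|=1$, we have $h_{A_0}(w)=h(w)+t$ and $h(w)\le2$. Thus every $C\epsilon$-cover contains $q_F$ when $C\epsilon<t/2$. The claim follows from (F1).

*Part 2.* We take $d=2$; further coordinates can be set to 1. Put $n=\lfloor\sqrt{\log(1/\epsilon)}\rfloor$, $H=4C+2$ and $D=2nH$. Define
$$b_i=(H-i/n,\,-D^{n-i}),\qquad a_i=\mathbf1-\tfrac\epsilon2b_i .$$
Let $A=\{\mathbf1,a_0,\dots,a_J\}$, with $J$ uniform in $\{0,\dots,n\}$ and ties resolved in favor of $\mathbf 1$. For small $\epsilon$, $A\subset[1/2,2]^2$. Since $a_J\le(1+\epsilon)a_i$ for $i\le J$, we have $\mathrm{OPT}_\epsilon\le2$.

At $w=(1,D^{J-n})$, we have $\langle w,b_J\rangle\ge H-2$, while $\langle w,b_i\rangle\le0$ for $i<J$. So $h(w)\le(1-C\epsilon)|w|$, and every point other than $a_J$ has value at least $|w|$. Every $C\epsilon$-cover therefore contains $a_J$.

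Consider a call at $w=(1,z)$, and let $j$ be the least index with $\langle w,b_j\rangle\ge0$. If there is no such index, or if the first coordinate of the weight is zero, the answer is $\mathbf1$. Otherwise $zD^{n-j-1}\le H/D<1/n$, so $\langle w,b_i\rangle<\langle w,b_{j+1}\rangle$ for $i\ge j+2$. The answer is then one of $\mathbf1,a_j,a_{j+1}$.

A decision tree of depth $q$ thus has at most $3^{q+1}$ edges, and it succeeds for at most that many values of $J$. Hence $q=\Omega(\log n)$. ∎

### 5.2 Proof of Theorem 2

We use points $a=\mathbf1-\frac{\epsilon}{1+\epsilon}b$, where $b$ vanishes beyond its first four coordinates. Let $f(w)$ and $f_S(w)$ be the maxima of $\langle w,b\rangle$ over $A$ and over $S$. Then $S$ is an $\epsilon$-cover exactly when
$$f(w)\le|w|+\frac{f_S(w)}{1+\epsilon}\quad\text{for all weights }w.\tag{2}$$

Put $\sigma=15^{-n}/10$ and $D=2/\sigma$, with $n=\Theta(\sqrt{\log(1/\epsilon)})$ chosen so that $D^n\le1/\epsilon$. Let $I_0=[0,1]$. Let $I_{l+1}$ be the second or the fourth fifth of $I_l$, chosen by independent fair coins, and write $I_l=[\alpha_l,\beta_l]$. The instance consists of the following vectors $b$:

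- the vector $0$;
- for $0\le l\le n$, the *level-$l$* vectors $3^{-l}(1-\beta_l,-\beta_l,0,0)$ and $3^{-l}(\alpha_l-1,\alpha_l,0,0)$;
- for $0\le i\le n$, the vector $b_i=(1,1,-D^i,-D^{n-i})$.

Ties are broken in a fixed order that prefers lower levels and puts $0$ last. All points lie in $[1/2,2]^d$. All entries of all vectors $b$ are at most 1, so $b=0$ alone satisfies (2). It is the unique answer at $(x^*,1-x^*,1,1)$, where $x^*$ is the midpoint of $I_n$.

We first show that each call reveals few levels. A call with $w_1+w_2=0$ reveals none. Otherwise, scale so that $w_1+w_2=1$ and put $x=w_1$. If $x\notin I_l$, the better level-$l$ vector has value $3^{-l}\mathrm{dist}(x,I_l)>0$. Moreover, for $l'>l+1$,
$$\mathrm{dist}(x,I_{l'})\le\mathrm{dist}(x,I_{l+1})+5^{-l-1}\le2\,\mathrm{dist}(x,I_{l+1}).$$
So neither $0$ nor a vector of level above $l+1$ is returned.

At each call, disclose all intervals through $I_{l+1}$, where $l$ is the first index with $x\notin I_l$. If there is no such index, disclose all intervals. The disclosed intervals determine the answer. Each new interval contains $x$ with conditional probability at most $1/2$, so a call discloses at most three new levels in expectation.

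After $n/10$ calls, with probability at least $0.7$, neither $0$ nor a level-$n$ vector has been returned. Some $b_i$ has also not been returned. Consider
$$w=(x^*,\ 1-x^*,\ \sigma D^{-i},\ \sigma D^{i-n}).$$
Here $|w|\le1+2\sigma$ and $f(w)\ge\langle w,b_i\rangle=1-2\sigma$. Every other $b_{i'}$ has value at most $1-\sigma D=-1$. Every vector of level $l<n$ has value at most $-3^{-l}5^{-l-1}\le-10\sigma$. The right side of (2) is thus at most $1-3\sigma$, and (2) fails. ∎

### 5.3 Proof of Lemma 1

Let $\phi(t)=\min(\psi+tr)-\min\psi$. This function is concave and nondecreasing, with $\epsilon t\le\phi(t)\le3dRt$. A call gives $\phi(t)$ and a supergradient $g(t)$, namely the value of $r$ at the answer.

*First bisection.* Choose an integer $\Lambda=O(L)$ with $2^\Lambda\ge24\Lambda dR/\epsilon$, and put $t_i=2^i\delta/(24\Lambda dR)$. The inequality $\phi(t_i)\le i\delta/(4\Lambda)$ holds at $i=1$ and fails at $i=\Lambda$. Bisection finds an $i$ such that it holds at $i$ and fails at $i+1$. With $t=t_i$,
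$$\phi(t)\le\delta/4,\qquad\phi(2t)-\phi(t)>\delta/(4\Lambda).$$
By concavity, all supergradients on $[t/2,t]$ lie between $g_0=\delta/(4\Lambda t)$ and $2\Lambda g_0$.

*Second bisection.* Halve $[t/2,t]$ a total of $b=\lceil\log(8\Lambda/\xi)\rceil$ times, always keeping the half across which $g$ drops less. This gives an interval $[\tau-\omega,\tau+\omega]$ with $\omega=2^{-b}t/4$. Writing $g_\pm=g(\tau\pm\omega)$, we have $g_--g_+\le\xi g_0/4$.

Set $\delta'=\omega\xi g_0/4$. Then $\delta'=\Omega(\delta/L^2)$ and $\phi(\tau)+\delta'\le\delta$, which is the first assertion. Since $r>0$ on $A$, it also gives $\mathrm{cap}(\psi',\delta')\subseteq\mathrm{cap}(\psi,\delta)$.

Let $a\in\mathrm{cap}(\psi',\delta')$. The line $z\mapsto\psi(a)+zr(a)-\min\psi$ lies above $\phi$ and exceeds it by at most $\delta'$ at $\tau$. Comparing at $\tau\pm\omega$ yields
$$g_+-\delta'/\omega\le r(a)\le g_-+\delta'/\omega .$$
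Since $g_+\ge g_0$, this gives $(1-\xi/4)g_+\le r(a)\le(1+\xi/2)g_+$. Take $\ell=(1-\xi/4)g_+$. ∎

### 5.4 Proof of Lemma 2

*Restarts.* A restart requires $E<1$, and it replaces $\theta/\epsilon$ by at least $(\theta/\epsilon)^{3/2}$. Since $2\le\theta/\epsilon\le1/\epsilon$, there are $O(\log L)$ restarts.

Between restarts, every called vertex $v$ has $h(v)\ge1-E$. So $\rho(v,\cdot)\in[E,3dR]$ on $A$, and Lemma 1 applies. It maintains
$$\mathrm{cap}(\psi,\delta)\subseteq B\cap\{a:\langle v_0,a\rangle\le1-\theta/2\},\qquad\min\psi+\delta\le2E.\tag{3}$$

*Each round halves the number of unpinned vertices.* Pinned vertices stay pinned, because $B$ only shrinks. At the end of a round, $a_0\in B$. Also $\rho(v,a_0)\ge E$ for every vertex $v$, since $a_0$ caused no restart.

Let $b_1,\dots,b_r$ be a spanner of $B-a_0$. Every $v$ in the net satisfies $|\langle v,b_i\rangle|\le\xi\rho(v,a_0)$. Thus the at most $2d$ open halfspaces
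$$\{v:\pm\langle v,b_i\rangle>\xi\rho(v,a_0)\}$$
miss the net. Together they contain at most half of the previously unpinned vertices. Every vertex outside them satisfies
$$|\rho(v,a)-\rho(v,a_0)|\le d\xi\,\rho(v,a_0)=\rho(v,a_0)/3\quad\text{for all }a\in B,$$
so it is pinned.

By (F1), there are $O(\log n)$ rounds, each with $O(1)$ applications of Lemma 1. This proves the bound on calls. It also shows that the final $\delta$ is at least $\theta L^{-O(\log n)}$. We can therefore fix $\Gamma$ of the stated size such that always
$$\Gamma\ge128d^2k^2\theta/\delta .$$
In particular, $\Gamma\ge256$ and $\delta\ge4\epsilon$.

*The best point of $P$ lies in the cap.* Consider step 5, and let
$$\psi'=\psi+\sum_i\zeta_i\frac{\rho(v_i,\cdot)}{\rho(v_i,a_0)} .$$
Its linear part is $w'$. We have $\psi'\ge\psi$ on $A$, and $\min\psi'\le\psi'(a_0)\le\min\psi+\delta/2\le2E$.

The function $\psi'$ is a nonnegative combination of functions $\rho(v,\cdot)$, each at least $E$ on $A$. So the sum $\sigma$ of its coefficients is at most 2. As $E\le1$,
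$$h(w')=\min\psi'+(1-2E)\sigma\le2 .$$
Let $p$ minimize $\langle w',\cdot\rangle$ over $P$. Then
$$\psi(p)\le\psi'(p)\le\min\psi'+\epsilon h(w')\le\min\psi+\delta .$$
By (3), $\gamma_S(p)\ge\theta/2$ and $p\in B$. Hence $\rho(v,a_0)\le2\rho(v,p)$ for every vertex $v$.

*The answer is close to $p$.* Put $\kappa=\beta/(2k^2)$. For distinct $q,q'\in P$, let $\Delta=\max_i|\langle u_i,q-q'\rangle|$. If $\Delta=0$, moving along any $u_i$ does not affect the comparison of $q$ with $q'$. If $\Delta>0$, conditioning on all but one $\zeta_i$ gives
$$\Pr\big[|\langle w',q-q'\rangle|\le\kappa\Delta\big]\le2\kappa/\beta=k^{-2}.$$
So, with probability at least $1/2$, the point $p$ also minimizes over $P$ at every $w=w'\pm\kappa u_i$. Assume this event.

Each such $w$ is a weight with $w\le2w'$. Hence $\langle w,a-p\rangle\ge-\epsilon h(w)\ge-4\epsilon$. Since $\langle w',a-p\rangle\le0$, it follows that $|\langle u_i,a-p\rangle|\le4\epsilon/\kappa$. The spanner property now gives, at every vertex $v$,
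$$\langle v,a-p\rangle\le\frac{4d\epsilon}{\kappa}\rho(v,a_0)\le\frac{8d\epsilon}{\kappa}\rho(v,p).$$
The outer expressions are affine in $v$, so the inequality between them holds throughout $U(S)$.

Let $w\in U(S\cup\{a\})$ with $\langle w,p\rangle\le1$. Then $\rho(w,p)\le2E$, and
$$1-\langle w,p\rangle\le\langle w,a-p\rangle\le\frac{16dE\epsilon}{\kappa}=\frac{128d^2k^2E\epsilon}{\delta}\le\Gamma\epsilon\sqrt{\theta/\epsilon}\le\epsilon(\theta/\epsilon)^{3/4}.$$
Finally, $z=\gamma_S(p)/\epsilon\ge\theta/(2\epsilon)\ge2^{15}$. So $(\theta/\epsilon)^{3/4}\le(2z)^{3/4}\le z^{4/5}$, which proves (1). ∎

### 5.5 Proof of Lemma 3

The bound on $E_0/\epsilon$ follows from Lemma 2. If $\theta_0\ge1$, the other claims are immediate, so assume $\theta_0<1$.

Suppose $v$ is rejected, and put $w=\chi^iv$. Then $h_S(w)\ge1$ and $\langle w,a\rangle<1-\theta_0$. As $a\ge\mathbf1$, we have $w\in[0,1]^d$. Thus $\gamma_S(a)>\theta_0$, and Lemma 2 applies to the extraction.

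Suppose instead that $v$ is accepted. Then $\chi^l\langle v,s_l\rangle\ge1$ for every future index $l>i$. So $v$ remains a vertex of every later $Q_l$. By (F1), at most $O(n^{\lfloor d/2\rfloor})$ vertices are ever accepted. There are at most $n$ rejections, and the extractions cost $O(n\log n\log^2L)$ calls in total. This proves the bound on calls.

On return, $h\ge\chi^{-(n+1)}$ at every vertex of $Q_i$. By concavity and monotonicity, the same holds on $Q_i\supseteq U(S)$. Hence every gap is at most $1-(1-\theta_0)^{n+1}\le E_0$.

Gaps are at most 1 and never increase. Each $p\in P$ can therefore satisfy (1) only $O(\log L)$ times. Each extraction achieves (1) with conditional probability at least $1/2$, so the expected number of extractions is $O(k\log L)$. Markov's inequality gives the last claim. ∎

### 5.6 Proof of Lemma 4

The polytope $U$ is defined by at most $n+2d$ inequalities. The polytope $V$ is defined by one inequality per vertex of $U$, and $2d$ more. By (F1), both have $n^{O(1)}$ vertices.

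On $U\times V$, the function $\rho(w,p)=\langle w,p\rangle-1+2E_0$ takes values in $[E_0,3dR]$. Put $\nu=\eta/(6E_0)$. Partition $U$ according to the integers $\lfloor\log_{1+\nu}\rho(w,o)\rfloor$, where $o$ ranges over the vertices of $V$. The parts are determined by the signs of $n^{O(1)}L/\nu$ affine functions. By (F1) and Lemma 3, there are $2^{O(\lambda^2)}$ parts.

Let $X$ contain one representative of each part. Then $\rho(w,o)$ and $\rho(\bar w,o)$ are within a factor $1+\nu$ at every vertex $o$. By taking convex combinations, the same holds at every point of $V$. Construct $Y$ symmetrically.

The replacements in the statement change $\rho$ by a factor of at most $(1+\nu)^2\le1+3\nu$. If the smaller of the two inner products is at most 1, the smaller value of $\rho$ is at most $2E_0$, so they differ by at most $6\nu E_0=\eta$. Otherwise both truncated values equal 1. ∎

### 5.7 Proof of Lemma 5

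By (F3), level $l$ costs $O(2^{l\lfloor d/2\rfloor}s^d)$ calls. Summing over $l$ gives the stated cost.

For $p\in P$, let $D_p=\{x\in X:\langle\hat x,p\rangle\le1+\epsilon\}$. These sets cover $X$. Let $B_l$ be the set of weights unserved at the start of level $l$. We show inductively that, outside a failure event,
$$\mu(B_l\cap D_p)\le2^{-l}\quad\text{for all }p\in P.\tag{4}$$
This holds at $l=0$, and after the last level it implies the lemma.

Assume (4), fix $p$, and put $M=s2^l$. The subset $Z_p=\{z\in Z:\langle z,p\rangle\le1+\epsilon\}$ is cut off by a halfspace and has expected size at most $s$. Except with probability $e^{-s/3}$, it has size at most $2s$, so step 2 processes it. Let $z_1,\dots,z_r$ be its spanner, and put $\Pi=\{\sum_ic_iz_i:|c_i|\le1\}\supseteq Z_p$.

We claim that every $x\in D_p$ with $\hat x\in\Pi$ becomes served. Round the coefficients of $\hat x$ upward to the grid. This gives a called weight $q=\hat x+\sum_it_iz_i$ with $0\le t_i\le1/(14d)$. Its answer $a$ satisfies $\langle q,a\rangle\le\langle q,p\rangle$ and $\langle z_i,a\rangle\ge1$. Therefore
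$$\langle\hat x,a\rangle\le\langle\hat x,p\rangle+\sum_it_i\langle z_i,p-a\rangle\le1+\epsilon+\eta,$$
which proves the claim.

The set $\Pi$ is determined by at most $d$ of the draws, and there are at most $(M+1)^d$ choices of their indices. Fix a choice and condition on those draws. Suppose $\{x\in B_l\cap D_p:\hat x\notin\Pi\}$ has mass above $2^{-l-1}$. Then the remaining draws all avoid this set with probability at most $(1-2^{-l-1})^{M-d}\le2^de^{-s/2}$.

Thus the induction step fails for $p$ with probability at most $e^{-s/3}+(2M+2)^de^{-s/2}$. Since $M\le8ks$, a union bound over $p$ and $l$ gives total failure probability at most $1/4$ when $C_1$ is large. ∎

### 5.8 Proof of Lemma 6

*Correctness.* Let $a\in A$. If $u\in X$ has $h(u)\ge1-\epsilon-2\eta$, Lemma 4 gives $\langle u,\bar a\rangle\ge1-\epsilon-3\eta$. So $\bar a$ is never excluded.

Suppose no pair is open, and let $w$ be a weight with $h_S(w)=1$. Then $w\in U$, and $\bar w$ is live by Lemma 4. Hence $\langle\bar w,\bar a\rangle\ge1-3\epsilon-6\eta$, and
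$$\langle w,a\rangle\ge1-3\epsilon-7\eta=1-\tfrac72\epsilon\ge\frac1{1+4\epsilon}.$$
The last step uses $\epsilon\le1/30$. Thus $S$ is a $4\epsilon$-cover.

*A small hitting set.* Now assume $k\ge\mathrm{OPT}_\epsilon$. Every live and served $x$ satisfies
$$h(x)\ge\frac{1-\eta}{1+\epsilon+\eta}\ge1-\epsilon-2\eta.\tag{5}$$
Let $W$ consist of the vertices of $\{w\ge0:h_P(w)\ge1\}$, each multiplied by $1+\epsilon$. Then $|W|\le N$. Each $u\in W$ lies in $[0,2]^d$ and has $h(u)\ge1$. So $u\in U$, and $\bar u$ is always live.

Let $(x,y)$ be open with $x$ served. A nonnegative linear function attains its minimum over the above polyhedron at a vertex. Using (5), some $u\in W$ therefore satisfies
$$\langle u,y\rangle\le(1+\epsilon)\frac{\langle x,y\rangle}{h_P(x)}<(1+\epsilon)\frac{1-3\epsilon-6\eta}{1-\epsilon-2\eta}\le1-\epsilon-4\eta .$$
By Lemma 4, $\bar u$ hits $y$.

*Number of epochs.* With probability at least $3/4$, step 1 leaves at most $\Phi/8$ open pairs whose first coordinate is unserved. At the end of the epoch no weight is heavy. So the weights $\bar u$, for $u\in W$, together hit at most $\Phi/4$ open pairs. On this event, at most $3\Phi/8$ pairs remain open. The expected number of epochs is thus $O(1+\log(|X||Y|))=O(\lambda^2)$.

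*Length of an epoch.* The heavy set only shrinks during an epoch. Consider one iteration of step 2, starting with heavy set $H$. With probability at least $3/4$, Serve leaves at most $|H|/8$ of these weights unserved. Assume this event.

While more than $|H|/2$ weights remain heavy, each random call is at an already served weight with probability at least $3/4$. By (5), such a call closes at least $\Phi/(4N)$ pairs, which can happen at most $4N$ times. So the expected number of calls made while more than $|H|/2$ weights are heavy is at most $16N/3$. By Markov's inequality, the heavy set has halved after $16N$ calls with probability at least $2/3$.

Each iteration therefore halves the heavy set with probability at least $1/2$. An epoch has $O(\lambda^2)$ iterations in conditional expectation, and each costs $O(k^{\lfloor d/2\rfloor}\lambda^d)$ calls. Multiplying the three bounds proves the lemma. ∎

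### 5.9 Proofs of Theorem 3 and Corollary 1

The correctness statements in Lemmas 3 and 6 hold for every guess $k$. Hence any returned set is a $4\epsilon$-cover.

Choose $C_0$ and then $C_2$ large. By the same lemmas and Markov's inequality, each guess $k\ge\mathrm{OPT}_\epsilon$ is abandoned with conditional probability at most $2^{-2d-6}$. Doubling $k$ multiplies the budget by a factor between $2$ and $2^{3d/2+4}$. The expected total cost is therefore a constant multiple of the budget of the first guess $k\ge\mathrm{OPT}_\epsilon$. This proves Theorem 3.

For the corollary, add 1 to every loss. The minimizers do not change, and $1\le h(w)\le2$ when $|w|=1$. A set with additive error $\epsilon$ is then an $\epsilon$-cover, and a $4\epsilon$-cover has additive error at most $8\epsilon$. Apply Theorem 3 with $m=1$. ∎

## 6 Conclusions

For any fixed number of losses, a frontier that $k$ models approximate to error $\epsilon$ can be learned to error $4\epsilon$ with about $k^{\lfloor d/2\rfloor}$ weighted minimizations. The accuracy enters the remaining factor only through $\log k$ and $\log\log(1/\epsilon)$. The power of $k$ is optimal, and for four or more losses such a bound requires relaxing the error.

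Our bound assumes exact minimization and does not control the computation between calls, which involves sets of quasi-polynomial size. We have not determined the best power of the logarithm, or whether relaxing the error is necessary for three losses.
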